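\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cL}{\mathcal{L}}

\title{Semidefinite Programming without Scaling:\\ Polynomial Time under Relative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoid and interior-point methods solve a semidefinite program (SDP) in time polynomial in $\log W$, where $W$ bounds the range of magnitudes of its coefficients and solutions. Even for small integer coefficients, $\log W$ can be exponential in the input length.

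We replace $\log W$ by $\log\log W$, provided that each nonzero coefficient may be changed by an exponentially small \emph{relative} amount. Zeros stay zero, coefficients may be floating-point numbers with binary exponents, and no bounding ball or interior point is assumed. We obtain the following.
\begin{itemize}
\item Take any SDP and perturb its nonzero coefficients independently at random beyond their $p$-th significant bit. With high probability, we can decide feasibility of the perturbed program \emph{exactly}, and compute $k$ significant bits of its optimum and of every coordinate of a feasible point. The bit complexity is polynomial in the input length, $p$ and $k$.
\item For a linear matrix inequality in nonnegative variables, a deterministic algorithm either correctly reports infeasibility or finds a solution with componentwise backward error $\eps$, in time polynomial in the input length and $\log\frac1\eps$.
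\end{itemize}
The proofs reduce the search for the magnitudes of a solution to a fixed-point problem on exponents. The polynomial running times rest on the recent algorithm for $\ell_\infty$-contractions, which we use as a black box.
\end{abstract}

\section{Introduction}

Many numerical algorithms visit the orders of magnitude of their input one after another. If the numbers range from $1/W$ to $W$, this costs a factor $\log W$. Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW} argued that such a factor is unnatural for approximation problems. There the input can be rounded to floating-point numbers of $O(\log\frac1\eps+\log\log W)$ bits, so $\log W$ is exponential in the length of a number. They removed the factor for approximate shortest paths, by trading approximate sums for exact maxima.

We carry this program over to convex optimization, where the factor $\log W$ stands between semidefinite programming and polynomial time.

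\subsection{Semidefinite Programs with Floating-Point Data}

A \emph{float} is a number $a\cdot 2^e$ whose integers $a,e$ are written in binary. We consider programs
\begin{equation}\label{eq:sdp}
 \OPT=\inf\{\langle c,x\rangle \;:\; x\in\R^n,\ Ax=b,\ X(x)\succeq 0\},
\end{equation}
where the entries of $A,b,c$ are floats. Here $X(x)$ is a symmetric $m\times m$ matrix. Each diagonal entry is a variable, each entry above the diagonal is a variable or $0$, and these variables are distinct. All other variables are free. With slack variables, this form covers linear programs and \emph{linear matrix inequalities} (LMIs)
\begin{equation}\label{eq:lmi}
 M(x):=M_0+x_1M_1+\dots+x_nM_n\succeq0 .
\end{equation}
The classical algorithms~\cite{GLS,Ren} can need exponential time for three reasons.
\begin{itemize}
\item \textbf{Large coefficients:} an exponent of $L$ bits describes a number with $2^L$ digits.
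\item \textbf{Large solutions:} Khachiyan's system $x_1\ge4$, $x_{i+1}\ge x_i^2$ is an LMI with small integer coefficients, and all its solutions are doubly exponential~\cite{Ram,PT}.
\item \textbf{Thin feasible sets:} the feasible set may have doubly exponentially small width, or no interior at all.
\end{itemize}
Exact feasibility is at least as hard as comparing numbers given by arithmetic circuits~\cite{TV}, and to our knowledge it is not known to be in NP. So some inaccuracy has to be allowed. The usual choice is an error that is small compared to the \emph{norm} of the data. This overwrites all zeros and all small coefficients, and it can make Khachiyan's system infeasible. Floating-point data is uncertain in a much weaker sense: each number is known up to a small fraction of \emph{itself}. All three difficulties survive such errors. We therefore ask:

\begin{center}\emph{Can semidefinite programs be solved in polynomial time, without any bound on their solutions,\\ if only the last digits of each nonzero coefficient may be changed?}\end{center}

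\subsection{Our Results}

We show that they can. Throughout, $L$ is the input length and time means bit operations. All running times use the contraction algorithm quoted as Theorem~\ref{thm:solver}.

A \emph{random $(p,\kappa)$-perturbation} of \eqref{eq:sdp} multiplies each nonzero entry of $A,b,c$ by its own factor $1+2^{-p-\kappa}t$, where the numbers $t$ are independent and uniform in $\{1,\dots,2^\kappa\}$. Each entry thus moves by at most a $2^{-p}$ fraction of itself. In every row of $(A\,|\,b)$, one entry may be declared \emph{exempt} and left unchanged. Hence the coefficients of slack variables need not be perturbed, and for an LMI only the entries of $M_0,\dots,M_n$ are.

\begin{theorem}\label{thm:main}
There are a polynomial $\kappa_0$ and an algorithm with the following property. Take any program \eqref{eq:sdp} of length $L$, integers $p,k\ge1$, and $\kappa\ge\kappa_0(L,p,k)$. On a random $(p,\kappa)$-perturbation, the algorithm runs in time $\poly(L,p,k,\kappa)$. With probability at least $1-2^{-k}$, over the perturbation and its own random bits, it does all of the following for the perturbed program.
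\begin{enumerate}[label=(\roman*),font=\normalfont]
\item It decides exactly whether the program is feasible.
\item If so, it outputs a float vector $\hat x$ such that some exactly feasible $x$ has $|\hat x_j-x_j|\le2^{-k}|x_j|$ for all $j$.
\item If so, it also decides whether $\OPT=-\infty$, and otherwise outputs a float within $2^{-k}|\OPT|$ of $\OPT$.
\end{enumerate}
\end{theorem}

The zero pattern, the signs, the magnitudes and the leading digits of the input are all worst-case. In particular, an unperturbed instance is easy whenever its answer does not depend on remote digits.

\begin{corollary}
Given $p$ and a program \eqref{eq:sdp} whose feasibility status is unaffected by changing each coefficient by at most a $2^{-p}$ fraction of itself, feasibility can be decided with bounded error in time $\poly(L,p)$.
\end{corollary}

For LMIs we also obtain deterministic guarantees. An \emph{$\eps$-perturbation} of \eqref{eq:lmi} replaces each $M_j$ by a symmetric $\widetilde M_j$ with $|\widetilde M_j-M_j|\le\eps|M_j|$ entrywise.

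\begin{theorem}\label{thm:weak}
Given an LMI \eqref{eq:lmi} with float entries, a deterministic $\poly(L,\log\frac1\eps)$-time algorithm either outputs a float vector $x\ge0$ that satisfies some $\eps$-perturbation, or correctly reports that no $x\ge0$ satisfies \eqref{eq:lmi}.
\end{theorem}

For example, for a feasible linear system $Ax=b$, $x\ge0$ with float data, it finds $x\ge 0$ with $|Ax-b|\le\eps(|A|x+|b|)$ in every row.

\begin{theorem}\label{thm:strong}
Given an LMI \eqref{eq:lmi} with float entries, a deterministic $\poly(L,\log\frac1\eps)$-time algorithm either outputs a float vector $x\in\R^n$ that satisfies \eqref{eq:lmi} exactly, or correctly reports that no single $x$ satisfies all $\eps$-perturbations.
\end{theorem}

We do not solve unperturbed SDPs exactly in the worst case. Also, our perturbations do not preserve equalities between different coefficients, such as those in a moment matrix. So the bit complexity of sum-of-squares proofs~\cite{OD} is not settled here.

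\subsection{Technical Overview}

If we knew the magnitude $w_j$ of every variable, we could rescale the program and solve it with short numbers. The task is to find these magnitudes without stepping through them. For a guess $w$, we relax each constraint by a tiny fraction of the size that its terms have at $w$. Let $F_j(w)$ be the largest value of variable $j$ among relaxed solutions $0\le u\le w$. This value is the optimum of a well-conditioned SDP.

As in~\cite{BKW}, we now exchange sums and maxima. The vector $F(w)$ is the entrywise maximum of $d$ relaxed solutions, one per variable. Their average is again a relaxed solution, and it is smaller by a factor of at most $d$. So if $F(w)\ge w/4$, the average has the guessed magnitudes, and its error is small relative to its \emph{own} terms. The following tool finds such a $w$.

Call a map $F\colon\R_{>0}^d\to\R_{>0}^d$ an \emph{$\eta$-scale map} if it is monotone, satisfies $F(\lambda w)=\lambda F(w)$ for $\lambda>0$, and has $\eta w\le F(w)\le w$. It \emph{preserves} a vector $u\ge0$ if $w\ge u$ implies $F(w)\ge u$.

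\begin{theorem}[Scale Finding]\label{thm:scale}
Let $F$ be an $\eta$-scale map and $R\ge1$ an integer. Suppose an oracle approximates $\log F(2^x)$ at rational points $x$ to any requested additive accuracy. With $\poly(d,\log R,\log\frac1\eta)$ time and oracle calls, we can deterministically compute one of the following:
\begin{enumerate}[label=(\Alph*),font=\normalfont]
\item a vector $w$ of powers of two with $F(w)\ge w/4$, or
\item an index $i$ such that $u_i=0$ for every preserved vector $u$ whose nonzero entries are within a factor $2^R$ of each other.
\end{enumerate}
\end{theorem}

We apply this with $R=O(\log W)$, which yields Theorems~\ref{thm:weak} and~\ref{thm:strong}.

Neither theorem handles a general SDP. Splitting a free variable into two nonnegative ones makes Theorem~\ref{thm:weak} useless, because two huge parts can cancel and hide any error. Splitting an equation into two inequalities makes Theorem~\ref{thm:strong} useless, because its solutions do not survive perturbations. Moreover, exact solutions need not be floats.

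We therefore look for several points of the semidefinite cone whose residuals $Ax-b$ \emph{surround the origin}. Some convex combination of them is an exact solution. Such configurations are described by one larger LMI. A counting argument over all possible magnitudes shows that after a random perturbation, with high probability, this LMI meets the requirement of Theorem~\ref{thm:strong} whenever the program is feasible.

\subsection{Further Related Work}

\paragraph{Convex programs and games}
Mean-payoff games reduce to linear programs with exponentially long coefficients, in fact with floats~\cite{Sch,ABGJ}. Allamigeon, Gaubert and Skomra~\cite{AGS} solve nonarchimedean SDPs with \emph{generic valuations} through stochastic games. This is the closest earlier result on SDPs, and the idea of passing to a monotone map on exponents comes from this line of work. Generic valuations mean that the exponents alone determine feasibility. We allow arbitrary exponents, so our instances contain ordinary SDPs and games at the same time.

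\paragraph{Fixed points and long numbers}
OpenAI~\cite{OAI} recently announced strongly polynomial algorithms for linear programming and mean-payoff games; see also~\cite{Exp}. Fearnley~\cite{Fea} applies the underlying search to general $\ell_\infty$-contractions. A bound on arithmetic operations does not by itself bound the bit complexity on floats, since exact operands can have $\log W$ digits.

Asadi~\cite{Asa} approximates concurrent stochastic games in polynomial time. His algorithm handles doubly exponentially small probabilities, and answers the queries of the search by linear programs with short coefficients. The linear special case of Theorem~\ref{thm:weak} is a close relative of that technique, and we claim no priority for it. To our knowledge, the semidefinite results are new.

\paragraph{Perturbation models}
Componentwise backward error goes back to Oettli and Prager~\cite{OP}. Certifying an exact solution from approximate ones is the subject of verified numerics~\cite{Rump}. Relative perturbations were proposed as a model for smoothed analysis by Spielman and Teng~\cite{ST}. Under dense additive perturbations, linear programs become well conditioned~\cite{DST}. Under relative ones, the normwise condition number can remain doubly exponential or infinite.

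\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and lists the results we cite. Section~\ref{sec:weak} derives Theorem~\ref{thm:weak} from Scale Finding. Section~\ref{sec:exact} proves Theorems~\ref{thm:strong} and~\ref{thm:main}. Scale Finding is proved in Section~\ref{sec:scale}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Logarithms are binary. On vectors and matrices, $|\cdot|$, $\le$, $\log$ and $2^{(\cdot)}$ act entrywise, and $\|\cdot\|$ is the maximum norm. We write $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector. Decreasing $\eps$ if necessary, we take it to be a power of two that is at most $1/2$.

\subsection{Machine Model and Input Format}
Matrices are given densely, so all dimensions are at most $L$. We never expand a float. Products, quotients, square roots and sums of nonnegative floats can be computed to relative error $2^{-b}$ in time polynomial in $b$ and their length. So can $2^q$ for rational $q$. Similarly, a difference $u-v$ of nonnegative floats can be computed to within $2^{-b}(u+v)$.

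\subsection{Tools}

\begin{theorem}[Fearnley~\cite{Fea}, building on~\cite{OAI}]\label{thm:solver}
Let $f\colon[0,1]^d\to[0,1]^d$ satisfy $\|f(x)-f(y)\|\le(1-\gamma)\|x-y\|$. Given an evaluation oracle for $f$, a deterministic algorithm finds $x$ with $\|f(x)-x\|\le\zeta$ in time $\poly(d,\log\frac1\gamma,\log\frac1\zeta)$.
\end{theorem}

We use this only for monotone piecewise linear maps whose pieces have coefficients of polynomial length, and we supply exact values. It enters only through Lemma~\ref{lem:oracle}. With the earlier quasipolynomial algorithm of~\cite{SF} in its place, our results hold with quasipolynomial running times.

We also need standard bounds on connected components, sample points and quantifier elimination.

\begin{theorem}[{\cite[Chapters 7, 13, 14]{BPR}}]\label{thm:rag}
There is an absolute constant $c_0$ with the following property. Let $S\subseteq\R^d$ be defined by a conjunction of $s\ge1$ equations and strict or weak inequalities of degree at most $2$, and put $\Gamma=2^{(s+d)^{c_0}}$.
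\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $S$ has at most $\Gamma$ connected components.
\item If $S\neq\emptyset$ and the coefficients are $\tau$-bit integers, then $S$ contains a point of norm at most $2^{\tau\Gamma}$. Moreover, if the infimum of a coordinate over $S$ is finite and nonzero, its absolute value lies in $[2^{-\tau\Gamma},2^{\tau\Gamma}]$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:range}
Consider an instance of \eqref{eq:sdp} or \eqref{eq:lmi} of dimensions at most $L$, whose coefficients are $\tau$-bit integers divided by $2^{e}$ for a common $0\le e\le\tau$. There is a power of two $W$ with $\log W=\tau\,2^{\poly(L)}$, depending only on $\tau$ and $L$, such that the following holds. For every solution there is one with the same signs and zeros whose nonzero entries have absolute values in $[1/W,W]$. If $\OPT$ is finite and nonzero, then $|\OPT|\in[1/W,W]$.
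\end{lemma}
\begin{proof}
Write the semidefinite matrix as $VV^{\top}$ with new variables $V$. Fix the signs and zeros, and add an equation $x_jv_j=1$ with a new variable $v_j$ for each nonzero $x_j$. Clear denominators and apply Theorem~\ref{thm:rag}(b). For the last claim, add instead a variable equal to $\langle c,x\rangle$.
\end{proof}

An input of length $L$ has $\tau\le2^{O(L)}$, and hence $\log\log W\le\poly(L)$.

Finally, we record two elementary facts. The first is the Oettli--Prager characterization~\cite{OP}.

\begin{lemma}\label{lem:elem}
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item Fix $x$ and put $N=|M_0|+\sum_j|x_j||M_j|$. As $\widetilde M$ ranges over the $\eps$-perturbations, $\widetilde M(x)-M(x)$ ranges over the symmetric matrices $E$ with $|E|\le\eps N$.
\item Let $\nu\in\R_{\ge0}^m$ and $D=\diag(\nu)$. If $E$ is symmetric and $|E|\le\lambda\nu\nu^\top$, then $-\lambda mD^2\preceq E\preceq\lambda mD^2$.
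\end{enumerate}
\end{lemma}
\begin{proof}
(a) One inclusion is the triangle inequality. For the other, put $x_0=1$ and add $\operatorname{sign}(x_j)|M_j|_{ab}E_{ab}/N_{ab}$ to entry $(a,b)$ of $M_j$ whenever $N_{ab}>0$.

(b) We have $|v^\top Ev|\le\lambda(\sum_a\nu_a|v_a|)^2\le\lambda m\sum_a\nu_a^2v_a^2$.
\end{proof}

\section{Approximation for Nonnegative Variables}\label{sec:weak}

In this section we prove Theorem~\ref{thm:weak}. We homogenize the LMI by attaching a variable $u_0$ to $M_0$. The algorithm keeps a set $J\subseteq\{0,\dots,n\}$ of active variables, and we put $d=|J|$. For $u\in\R^J_{\ge0}$ define
\[
 Q(u)=\sum_{j\in J}u_jM_j,\quad N(u)=\sum_{j\in J}u_j|M_j|,\quad \nu_a(u)=\sqrt{N(u)_{aa}},\quad B(u)=N(u)+\nu(u)\nu(u)^\top .
\]
The matrix $B(u)$ is entrywise monotone in $u$, and $B(\lambda u)=\lambda B(u)$. Let $\eta$ be the largest power of two not exceeding $\eps/(9(n+1)(m+1))$. For $w>0$ put
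\[
 S(w)=\{u : 0\le u\le w,\ \ |Q(u)-Z|\le\eta B(w)\text{ for some }Z\succeq0\},\qquad F_j(w)=\max_{u\in S(w)}u_j .
\]
The set $S(w)$ is compact and convex.

\begin{lemma}\label{lem:map}
$F$ is an $\eta$-scale map, and it preserves every $u\ge0$ with $Q(u)\succeq0$.
\end{lemma}
\begin{proof}
We have $S(\lambda w)=\lambda S(w)$, and $S(w)\subseteq S(w')$ for $w\le w'$. Taking $Z=0$ shows $\eta w\in S(w)$. If $Q(u)\succeq0$ and $u\le w$, then taking $Z=Q(u)$ shows $u\in S(w)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $w=2^x$ with $x$ rational, and let $j\in J$ and $0<\theta\le1/4$. In time polynomial in $L$, the length of $x$ and $\log\frac1{\eta\theta}$, we can compute a rational vector $s$ with $(w_is_i)_{i}\in S(w)$ and $s_j\ge F_j(w)/w_j-3\theta$.
\end{lemma}
\begin{proof}
Write $\nu=\nu(w)$ and $B=B(w)$. Any $Z$ in the definition of $S(w)$ satisfies $Z_{aa}\le(1+2\eta)\nu_a^2\le2\nu_a^2$. So $Z_{ab}=\nu_a\nu_bY_{ab}$ for some $Y\succeq0$ with $Y_{aa}\le2$. (If $\nu_a=0$, then row $a$ of $Z$ vanishes, and we let row $a$ of $Y$ vanish.) If $B_{ab}=0$, then $Q(u)_{ab}$ and $\nu_a\nu_bY_{ab}$ are both automatically zero.

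Hence the substitution $u_i=w_is_i$ identifies $S(w)$ with the projection of the set $P$ of all pairs $(s,Y)$ with $s\in[0,1]^J$, $Y\succeq0$, $Y_{aa}\le2$ and
\begin{equation}\label{eq:local}
 \Big|\sum_{i\in J}\frac{w_i(M_i)_{ab}}{B_{ab}}\,s_i-\frac{\nu_a\nu_b}{B_{ab}}\,Y_{ab}\Big|\le\eta\qquad\text{whenever }B_{ab}>0 .
\end{equation}
In each constraint \eqref{eq:local}, the absolute values of the coefficients sum to $1$.

Using floating-point arithmetic, approximate these coefficients by short rationals, so that each left side changes by at most $\theta\eta$ on the bounded domain. Replace the right side by $(1-\theta)\eta$, and call the resulting set $P'$. Then $(1-2\theta)P\subseteq P'\subseteq P$.

The set $P'$ contains all pairs with $s\in[0,\eta/2]^J$ and $0\preceq Y\preceq(\eta/2)I$. So it contains a known ball of radius $\eta/4$. It lies in a ball of polynomial radius and has an exact polynomial-time separation oracle. The ellipsoid method~\cite{GLS} therefore finds, in polynomial time, a rational point of $P'$ that maximizes $s_j$ up to an additive $\theta$.
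\end{proof}

Since $F_j(w)/w_j\in[\eta,1]$, this lemma implements the oracle needed for Scale Finding.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $W$ from Lemma~\ref{lem:range} and set $R=2\log W$. Starting from $J=\{0,\dots,n\}$, apply Theorem~\ref{thm:scale} to $F$. If it returns the index $0$, report infeasibility. If it returns another index, delete that index from $J$ and repeat. There are at most $n+1$ rounds.

Suppose that \eqref{eq:lmi} has a nonnegative solution. Fix one, $x^*$, with nonzero entries in $[1/W,W]$, and let $u^*=(1,x^*)$. As long as $J$ contains the support of $u^*$, the map $F$ preserves $u^*$ by Lemma~\ref{lem:map}. So no index in this support is ever returned. Thus a report of infeasibility is correct.

Now suppose that we obtain $w$ with $F(w)\ge w/4$. For each $j\in J$, Lemma~\ref{lem:local} gives a point of $S(w)$ whose $j$-th entry is at least $w_j/8$. The average $u$ of these points lies in $S(w)$ and satisfies $w\le8d\,u$. Hence, for some $Z\succeq0$,
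\[
 |Q(u)-Z|\le\eta B(w)\le8d\eta\,B(u).
\]
Divide $u$ and $Z$ by $u_0$, and round the other entries of $u$ up to floats with relative error at most $\eta$. The new vector $u$ has $u_0=1$ and $|Q(u)-Z|\le\eta'B(u)$, where $\eta'=9d\eta$.

Write $Z-Q(u)=E'+E''$ with symmetric matrices $|E'|\le\eta'N(u)$ and $|E''|\le\eta'\nu(u)\nu(u)^\top$. With $D=\diag(\nu(u))$, Lemma~\ref{lem:elem}(b) gives
\[
 Q(u)+E'+\eta'mD^2\succeq Z\succeq0 .
\]
Since $D^2$ is the diagonal part of $N(u)$, we have $|E'+\eta'mD^2|\le(m+1)\eta'N(u)\le\eps N(u)$. Extend $u$ by zeros outside $J$. By Lemma~\ref{lem:elem}(a), the vector $x=(u_1,\dots,u_n)$ satisfies an $\eps$-perturbation.
\end{proof}

\section{Exact Solutions under Relative Perturbations}\label{sec:exact}

Call a point \emph{$\eps$-robust} for an LMI if it satisfies all $\eps$-perturbations. A linear inequality is a $1\times1$ LMI. A point is $\eps$-robust for it if the slack is at least $\eps$ times the sum of the absolute values of its terms. For a block-diagonal LMI, robustness can be checked block by block.

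\subsection{From Robust to Exact Solutions}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Introduce nonnegative variables $u_j^+,u_j^-$ and put
\[
 Q=M_0+\sum_j(u_j^+-u_j^-)M_j,\qquad N=|M_0|+\sum_j(u_j^++u_j^-)|M_j| .
\]
Let $\nu_a=\sqrt{N_{aa}}$ and $D=\diag(\nu)$. Consider the LMI in $u^+,u^-$ with the blocks
\begin{equation}\label{eq:tight}
 Q-\eps D^2\succeq0,\qquad
 \begin{pmatrix}N_{aa}&\eps N_{ab}\\ \eps N_{ab}&N_{bb}\end{pmatrix}\succeq0\quad(a<b).
\end{equation}
If $x$ is $\eps$-robust for \eqref{eq:lmi}, then its positive and negative parts satisfy \eqref{eq:tight}. Indeed, the first block follows from Lemma~\ref{lem:elem}(a) with $E=-\eps D^2$. Changing only the entries $(a,b)$ and $(b,a)$, by $\pm\eps N_{ab}$, gives $|Q_{ab}|+\eps N_{ab}\le\sqrt{Q_{aa}Q_{bb}}\le\nu_a\nu_b$. This yields the other blocks.

Apply Theorem~\ref{thm:weak} to \eqref{eq:tight} with accuracy $\eps'=\eps^2/(6m)$. If it reports infeasibility, no robust point exists. Otherwise we get $u^+,u^-$ satisfying an $\eps'$-perturbation of \eqref{eq:tight}. The small blocks give $(1-\eps')\eps N_{ab}\le(1+\eps')\nu_a\nu_b$, so $N\le(2/\eps)\nu\nu^\top$. The first block gives $Q-\eps D^2+E_1\succeq0$ with $|E_1|\le2\eps'N$.

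Round $u^+-u^-$ to a float vector $x$ such that $M(x)=Q+E_2$ with $|E_2|\le\eps'N$. Then $|E_2-E_1|\le(6\eps'/\eps)\nu\nu^\top$. By Lemma~\ref{lem:elem}(b),
\[
 M(x)\succeq\eps D^2+E_2-E_1\succeq(\eps-6m\eps'/\eps)D^2=0. \qedhere
\]
\end{proof}

\subsection{Surrounding the Origin}

From now on, $A$ and $b$ denote the perturbed data of \eqref{eq:sdp}. Let $r$ be the number of equations; we may assume $r,m\ge1$. Put $\varphi=2^{-k-1}$ and $\delta=2^{-p-\kappa}$.

For $s\in\{+1,-1,*\}^n$, say that $x$ \emph{obeys} $s$ if $s_jx_j\ge0$ whenever $s_j\ne*$. We define an LMI $\cL(s)$ with float coefficients. Its unknowns are $\hat x\in\R^n$, $\rho\in\R^r$, and a vector $x^{\ell,\sigma}\in\R^n$ for each $\ell\in[r]$ and $\sigma\in\{\pm1\}$. For all $\ell,\sigma$ it requires
\begin{enumerate}[label=(L\arabic*)]
\item $X(x^{\ell,\sigma})\succeq0$ and $\rho_\ell\ge0$,
\item $\sigma\,(Ax^{\ell,\sigma}-b)_\ell\ge\rho_\ell$,
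\item $-\rho_i\le r\,(Ax^{\ell,\sigma}-b)_i\le\rho_i$ for all $i\ne\ell$,
\item $(1-\varphi)s_j\hat x_j\le s_jx^{\ell,\sigma}_j\le(1+\varphi)s_j\hat x_j$ for all $j$ with $s_j\ne*$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
For any solution of $\cL(s)$, program \eqref{eq:sdp} has a feasible point $x$ that obeys $s$ and satisfies $|\hat x_j-x_j|\le2^{-k}|x_j|$ whenever $s_j\ne*$.
\end{lemma}
\begin{proof}
Let $y\in\R^r$. Choose $\ell$ to maximize $|y_\ell|\rho_\ell$, and $\sigma$ with $\sigma y_\ell=|y_\ell|$. Then
\[
 \langle y,Ax^{\ell,\sigma}-b\rangle\ge|y_\ell|\rho_\ell-\frac1r\sum_{i\ne\ell}|y_i|\rho_i\ge0 .
\]
So no hyperplane strictly separates the origin from the $2r$ residuals. Hence some convex combination $x$ of the points $x^{\ell,\sigma}$ has $Ax=b$.

This $x$ inherits $X(x)\succeq0$ and (L4). Condition (L4) forces $s_j\hat x_j\ge0$, and so $s_jx_j\ge0$. It also gives $|\hat x_j-x_j|\le\varphi|\hat x_j|\le2\varphi|x_j|$.
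\end{proof}

\subsection{Stable Perturbations}

By Lemma~\ref{lem:range}, a single $W$ with $\log W\le(p+\kappa)2^{\poly(L)}$ works for all outcomes of the perturbation. Cover $\{0\}\cup\pm[1/W,W]$ by $\{0\}$ and $O(\varphi^{-1}\log W)$ intervals $\pm[q^i,q^{i+1})$, where $q=1+\varphi/8$. A \emph{cell} is a product of $n$ of these sets. Cells occur only in the analysis.

Let $t$ be the vector of integers that defines the perturbation of $A$ and $b$. Call $t$ \emph{stable} if for every cell $C$, changing one entry of $t$ by $\pm1$ does not affect whether $C$ contains a feasible point.

\begin{lemma}\label{lem:stable}
There is a polynomial $\kappa_1$ such that for all $\kappa\ge\kappa_1(L,p,k)$, the vector $t$ is stable with probability at least $1-2^{-k}$.
\end{lemma}
\begin{proof}
Fix a cell $C$ and all entries of $t$ except one, which we treat as a real variable $\xi$. The triples $(\xi,x,V)$ with $x\in C$, $Ax=b$ and $X(x)=VV^\top$ are defined by $\poly(L)$ conditions of degree at most $2$. By Theorem~\ref{thm:rag}(a), their projection to $\xi$ is a union of at most $\Gamma=2^{\poly(L)}$ intervals. So at most $4\Gamma$ integers $\xi$ have a different answer from $\xi-1$ or $\xi+1$.

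A union bound over entries and cells bounds the failure probability by
\[
 4\Gamma L\cdot\big(O(\varphi^{-1}\log W)\big)^n\cdot2^{-\kappa}\;\le\;2^{\poly(L,k)}\,(p+\kappa)^n\,2^{-\kappa}.
\]
This is at most $2^{-k}$ for all $\kappa$ beyond a polynomial in $L,p,k$.
\end{proof}

Put $\mu=\min\{\varphi/8,\ \delta/(128nr)\}$ and $\eps^*=\mu/(2m)$.

\begin{lemma}\label{lem:complete}
If $t$ is stable and some feasible point obeys $s$, then $\cL(s)$ has an $\eps^*$-robust solution.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:range}, some feasible $x$ obeying $s$ lies in a cell $C$. Set
\[
 \hat x=x,\qquad T_\ell=|b_\ell|+\sum_j|A_{\ell j}x_j|,\qquad \rho_\ell=\frac{\delta T_\ell}{32n}.
\]

\emph{Points with one residual.} We first find points $z^{\ell,\sigma}\in C$ with $X(z^{\ell,\sigma})\succeq0$ that satisfy all equations other than the $\ell$-th and have
\[
 \sigma\,(Az^{\ell,\sigma}-b)_\ell\ge2\rho_\ell .
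\]
If $T_\ell=0$, take $x$ itself. Otherwise consider the $n+1$ terms of equation $\ell$ at $x$. They sum to zero, so an exempt term has absolute value at most $T_\ell/2$. Thus some perturbed term has absolute value at least $T_\ell/(4n)$.

Change the corresponding entry of $t$ by $+1$, and separately by $-1$. This moves the coefficient in opposite directions, each time by at least a $\delta/2$ fraction of itself. By stability, both modified programs have a feasible point in $C$. All points of $C$ have the same signs as $x$, and agree with it entrywise up to a factor of $2$. So in the unmodified equation $\ell$, these two points have residuals of opposite signs, and of absolute value at least $\frac\delta2\cdot\frac12\cdot\frac{T_\ell}{4n}=2\rho_\ell$.

\emph{Inflating the diagonal.} Obtain $x^{\ell,\sigma}$ from $z^{\ell,\sigma}$ by multiplying the variables on the diagonal of $X$ by $1+\mu$. Then $|x^{\ell,\sigma}|\le2|x|$, and the residual in row $i$ changes by at most $2\mu T_i\le\rho_i/(2r)$. We check that every block is robust.

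For (L1), put $X=X(z^{\ell,\sigma})$, $\nu_a=\sqrt{X_{aa}}$ and $D=\diag(\nu)$. The block equals $X+\mu D^2$, and $|X+\mu D^2|\le2\nu\nu^\top$. Each entry consists of at most one term, so a perturbation adds a matrix $E$ with $|E|\le2\eps^*\nu\nu^\top$. Lemma~\ref{lem:elem}(b) gives $E\succeq-\mu D^2$, as required. The inequality $\rho_\ell\ge0$ has a single term, so it is robust.

In (L2) and (L3), an inequality for row $i$ has slack at least $\rho_i/2\ge2r\mu T_i$. Its terms have total absolute value at most $3rT_i$, and $3\eps^*\le2\mu$. This includes the case $T_i=0$, where all terms vanish.

In (L4), we have $|x^{\ell,\sigma}_j-x_j|\le(q^2-1)|x_j|\le(\varphi/3)|x_j|$. So the slack is at least $(2\varphi/3)|x_j|$. The terms have total absolute value at most $4|x_j|$, and $\eps^*\le\varphi/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Feasibility and solutions}
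To \emph{test} $s$, run the algorithm of Theorem~\ref{thm:strong} on $\cL(s)$ with accuracy $\eps^*$. The test succeeds if it returns a solution, and it takes time $\poly(L,p,k,\kappa)$. For stable $t$, Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that it succeeds exactly when some feasible point obeys $s$.

Testing $s=(*,\dots,*)$ decides feasibility. If this test succeeds, fix the entries of $s$ one by one, each time choosing a sign for which the test succeeds. By Lemma~\ref{lem:sound}, the vector $\hat x$ from the last successful test is as required. By Lemma~\ref{lem:stable}, parts (i) and (ii) hold with probability at least $1-2^{-k}$. We run this procedure with $k+1$ in place of $k$, which leaves half of the failure probability for part (iii).

\paragraph{The optimum}
Let $\Theta$ be the set of floats with $k+2$ significant bits and absolute value in $[1/(2W),2W]$. Then $|\Theta|=O(2^k\log W)$.

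For $\theta\in\Theta$, extend the program by a new diagonal variable $z$ and the equation $\langle c,x\rangle+z=\theta$. Declare $\theta$ exempt, keep the given perturbation of $c$, and perturb the coefficient of $z$ using $\kappa$ fresh random bits. For each fixed $\theta$, this is a random $(p,\kappa)$-perturbation of a program of length $\poly(L,k,\log\log W)$. It is feasible if and only if the given perturbed program has a feasible point of objective value at most $\theta$.

Apply the feasibility procedure with parameter $k+1+\lceil\log|\Theta|\rceil$. With probability at least $1-2^{-k-1}$, it is correct for all $\theta\in\Theta$ simultaneously. The requirement on $\kappa$ has the form $\kappa\ge\poly(L,p,k,\log\kappa)$, so it holds beyond a polynomial $\kappa_0(L,p,k)$.

Assume that the program is feasible. By Lemma~\ref{lem:range}, the threshold $2W$ is met, and the threshold $-2W$ is met exactly when $\OPT=-\infty$. If $\OPT$ is finite, binary search finds consecutive $\theta<\theta'$ in $\Theta$ with $\theta\le\OPT\le\theta'$. If they have opposite signs, then $|\OPT|<1/W$ and hence $\OPT=0$. Otherwise $|\theta'-\OPT|\le2^{-k}|\OPT|$. \qed

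\section{Scale Finding}\label{sec:scale}

It remains to prove Theorem~\ref{thm:scale}. We work with exponents and put $G(x)=\log F(2^x)$. This map is monotone and satisfies $G(x+c\one)=G(x)+c\one$ for all $c\in\R$. Writing $\tp(z)=\max_iz_i$, these two properties give
\begin{equation}\label{eq:top}
 G_i(x)-G_i(x')\le\tp(x-x')\qquad\text{for all }i,x,x' .
\end{equation}
In particular, $G$ is nonexpansive. Also $x-\lambda\one\le G(x)\le x$ for $\lambda=1+\lceil\log\frac1\eta\rceil$.

\subsection{Fixed Points from Approximate Evaluations}

Theorem~\ref{thm:solver} expects exact values of a contraction, but we can only approximate $G$. We bridge the gap by building a nearby map while the solver runs.

\begin{lemma}\label{lem:oracle}
For any power of two $\gamma\le1/2$, we can compute a rational $x$ with $\|(1-\gamma)G(x)-x\|\le\gamma$, using $\poly(d,\log\lambda,\log\frac1\gamma)$ time and oracle calls.
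\end{lemma}
\begin{proof}
Put $h=\gamma/4$. We maintain a table of values $g(q)\in(h\Z)^d$ at finitely many grid points $q\in(h\Z)^d$, starting with the origin. The stored values satisfy
\[
 \|g(q)-G(q)\|\le h\qquad\text{and}\qquad g_i(q)-g_i(q')\le\tp(q-q') .
\]
To add a point $q$, use the oracle to find $a_i\in h\Z$ within $h$ of $G_i(q)$. Let $g_i(q)$ be the point closest to $a_i$ in
\[
 \Big[\max_{q'}\big(g_i(q')-\tp(q'-q)\big),\ \ \min_{q'}\big(g_i(q')+\tp(q-q')\big)\Big],
\]
where $q'$ ranges over the stored points. This interval is nonempty because $\tp$ is subadditive. By \eqref{eq:top}, its left end is at most $G_i(q)+h$ and its right end is at least $G_i(q)-h$. So both invariants persist.

Any such table extends to the whole grid by $g_i(q)=\min_{q'}(g_i(q')+\tp(q-q'))$. The extension is monotone and satisfies $g(q+h\one)=g(q)+h\one$. Interpolate it by
\[
 \bar g(x)=\int_0^1 g\big(h\lfloor x/h+\theta\one\rfloor\big)\,d\theta .
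\]
The map $\bar g$ is monotone and piecewise linear. The integrand increases by $h\one$ when $\theta$ increases by $1$, so $\bar g(x+c\one)=\bar g(x)+c\one$. Hence $\bar g$ is nonexpansive. Evaluating $\bar g(x)$ uses at most $d+1$ grid points, all within distance $h$ of $x$. If these points are stored, then $\|\bar g(x)-G(x)\|\le2h$.

The map $(1-\gamma)G$ sends the cube $K=[-\lambda/\gamma,0]^d$ into itself. Let $f$ be $(1-\gamma)\bar g$, clipped coordinatewise to $K$. It is a $(1-\gamma)$-contraction of $K$ whose pieces have coefficients of polynomial length.

Run the algorithm of Theorem~\ref{thm:solver} on the rescaled cube, asking for a residual that corresponds to $\gamma/2$ on $K$. Answer each query by first storing the grid points it needs. At every moment, all answers agree with the map $f$ defined by the current table. So the algorithm halts within its time bound and outputs some $x$.

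Store the grid points needed for $x$ as well. The run is also a valid run on the map $f$ of this final table, so $\|f(x)-x\|\le\gamma/2$. Finally, $\|f(x)-(1-\gamma)G(x)\|\le2h=\gamma/2$.
\end{proof}

\subsection{Proof of Scale Finding}

Let $\gamma$ be the largest power of two not exceeding $1/(8R)$, and compute $x$ by Lemma~\ref{lem:oracle}.

\emph{Case 1: $x_i\ge-R-1$ for all $i$.} From $(1-\gamma)G_i(x)\ge x_i-\gamma$ we obtain
\[
 G_i(x)-x_i\ge\frac{\gamma(x_i-1)}{1-\gamma}\ge-\frac{3R\gamma}{1-\gamma}\ge-1 .
\]
So $w=2^{\lceil x\rceil}$ satisfies $F(w)\ge F(2^x)\ge2^x/2\ge w/4$. This is outcome (A).

\emph{Case 2: $x_i<-R-1$ for some $i$.} We output $i$. Let $u\neq0$ be a preserved vector whose nonzero entries are within a factor $2^R$ of each other. Positive multiples of $u$ are preserved too, so we may assume that $y_j=\log u_j$ lies in $[-R,0]$ on the support of $u$.

Let $c$ be the maximum of $y_j-x_j$ over the support, attained at $j$. Then $u\le2^{x+c\one}$, so $F(2^{x+c\one})\ge u$. In coordinate $j$ this says $G_j(x)\ge y_j-c=x_j$. Therefore
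\[
 x_j\ge(1-\gamma)G_j(x)-\gamma\ge(1-\gamma)x_j-\gamma ,
\]
which gives $x_j\ge-1$, and thus $c\le1$. Every index $j'$ in the support then has $x_{j'}\ge y_{j'}-c\ge-R-1$. Hence $u_i=0$. This is outcome (B). \qed

\begin{thebibliography}{99}\small
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, M.~Joswig. Combinatorial simplex algorithms can solve mean payoff games. \emph{SIAM J. Optim.}, 2014.
\bibitem{AGS} X.~Allamigeon, S.~Gaubert, M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.}, 2018.
\bibitem{Asa} A.~Asadi. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.
\bibitem{BKW} K.~Bringmann, M.~K\"unnemann, K.~W\k{e}grzycki. Approximating APSP without scaling: equivalence of approximate min-plus and exact min-max. \emph{STOC}, 2019. arXiv:1907.11078.
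\bibitem{DST} J.~Dunagan, D.~Spielman, S.-H.~Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. \emph{Math. Program.}, 2011.
\bibitem{Exp} Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
\bibitem{Fea} J.~Fearnley. Preprint on fixed points of $\ell_\infty$-contractions, 2026, Theorem~3.9 and Section~4. Cited following~\cite{Exp}, where it is reference~5.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{OD} R.~O'Donnell. SOS is not obviously automatizable, even approximately. \emph{ITCS}, 2017.
\bibitem{OP} W.~Oettli, W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 1964.
\bibitem{OAI} OpenAI. Preprint on the extremal-prices method for linear programming and games, 2026. Cited following~\cite{Asa,Exp}.
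\bibitem{PT} G.~Pataki, A.~Touzov. How do exponential size solutions arise in semidefinite programming? \emph{SIAM J. Optim.}, 2024.
\bibitem{Ram} M.~Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 1997.
\bibitem{Ren} J.~Renegar. Linear programming, complexity theory and elementary functional analysis. \emph{Math. Program.}, 1995.
\bibitem{Rump} S.~Rump. Verification methods: rigorous results using floating-point arithmetic. \emph{Acta Numerica}, 2010.
\bibitem{Sch} S.~Schewe. From parity and payoff games to linear programming. \emph{MFCS}, 2009.
\bibitem{SF} A.~Soleymani, G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
\bibitem{ST} D.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{TV} S.~Tarasov, M.~Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Appl. Math.}, 2008.
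\end{thebibliography}

\end{document}
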